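# A Simple Combinatorial Interior Point Method for Generalized Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Goldfarb and Lin's theorem that the generalized minimum cost flow and generalized circulation problems can be solved by a combinatorial interior point method in $O(m^2n^2(\log m+\log^2 n)L)$ time. Here $n$ is the number of nodes, $m$ the number of arcs and $L$ the input length. Capacities, costs and demands are integral, gains are rational, and time is counted in arithmetic operations. Our algorithm maintains an interior flow, in the network extended by two loops at each node, together with a simplex basis. Each iteration raises a lower bound, exchanges one basic arc, or augments along one fundamental circulation, and all three operations reduce a single potential function. The proof needs neither flow decomposition nor an algorithm for TVPI (two variables per inequality) systems, and it gives the stronger bound $O(m^2nL)$.

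## 1. Introduction

We describe a combinatorial interior point method that solves the generalized minimum cost network flow (MCNF) problem and the generalized circulation problem exactly in $O(m^2nL)$ arithmetic operations. As in the work of Goldfarb and Lin ([9]), the capacities, costs and demands are integral and the gains are rational. The method is combinatorial in their sense: the flow changes only by augmentations along generalized circulations, which are found by computations on the graph.

Goldfarb and Lin build on the potential reduction method of Wallacher and Zimmermann ([17]). In every iteration they look for a good descent direction among all unit gain cycles and bicycles. This search is the difficult part of their proof. It rests on Cohen and Megiddo's ([5]) TVPI algorithm, followed by a case analysis of the possible outcomes. The earlier combinatorial algorithm of Wayne ([18]) also relies on a TVPI algorithm.

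We avoid the search by keeping a basis, as in the network simplex method, and examining only one of its fundamental circulations. That circulation can be a poor direction, but only if it overloads a basic arc. Exchanging this arc then more than doubles the determinant of the basis, scaled by the residual capacities. An augmentation reduces the scaled determinant by at most a constant factor, so the exchanges cost no more, up to a constant, than the rest of the algorithm.

Section 2 proves two inequalities for the potential function. Section 3 contains the algorithm and its analysis. Section 4 shows how to carry out an iteration and how to round the final flow. Section 5 treats the generalized circulation problem. Section 6 constructs a starting point and completes the proof of the main result, Theorem 6. Section 7 discusses related algorithms and the sources of our ideas. The proofs use only elementary linear algebra.

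## 2. A potential reduction interior point method

Consider a feasible linear program

$$\min\ c^\top x\quad s.t.\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

where $A\in R^{n\times m}$ has columns $a_1,\dots,a_m$. Let $\alpha_*$ be its optimal value. A feasible $x$ is *interior* if $0<x<u$. For such an $x$ we write

$$y_i=u_i-x_i,\qquad d_i=\min\{x_i,y_i\}.$$

Given a lower bound $\alpha<\alpha_*$, we use the potential function of Gonzaga ([10]), as do [17] and [9]:

$$\phi_\alpha(x)=4m\log(c^\top x-\alpha)-\sum_{i=1}^m\log(x_iy_i).$$

Logarithms are natural. The gradient $g$ of $\phi_\alpha$ at $x$ is given by

$$g_i=\frac{4m}{c^\top x-\alpha}\,c_i-\frac1{x_i}+\frac1{y_i}.$$

The following two theorems are variants of Theorems 2.1 and 3.3 in [17]. In both, $x$ is interior and $\alpha<\alpha_*$.

**Theorem 1:** If $Ah=0$ and $|h_i|\le d_i/2$ for all $i$, then $x+h$ is interior and

$$\phi_\alpha(x+h)\le\phi_\alpha(x)+g^\top h+2\sum_{i=1}^m (h_i/d_i)^2 .$$

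*Proof.* The point $x+h$ is clearly interior, so $c^\top(x+h)>\alpha$. We have

$$\phi_\alpha(x+h)-\phi_\alpha(x)=4m\log\Big(1+\frac{c^\top h}{c^\top x-\alpha}\Big)-\sum_i\log\Big(1+\frac{h_i}{x_i}\Big)-\sum_i\log\Big(1-\frac{h_i}{y_i}\Big).$$

Apply $\log(1+s)\le s$ to the first term. To the others apply $-\log(1+s)\le -s+s^2$, which holds for $|s|\le 1/2$. □

**Theorem 2:** Let $\pi\in R^n$ and $r=g-A^\top\pi$. If $d_i|r_i|<1$ for all $i$, then $\tilde\alpha=(c^\top x+\alpha)/2$ satisfies

$$\tilde\alpha<\alpha_*\qquad\text{and}\qquad\phi_{\tilde\alpha}(x)=\phi_\alpha(x)-4m\log 2 .$$

*Proof.* Let $x^*$ be optimal and put $\rho_i=r_i+1/x_i-1/y_i$. Since $|r_i|<1/x_i+1/y_i$ and $0\le x_i^*\le u_i$,

$$-2/y_i<\rho_i<2/x_i\qquad\text{and}\qquad -y_i\le x_i-x_i^*\le x_i .$$

Hence $\rho_i(x_i-x_i^*)<2$, whatever the sign of $x_i-x_i^*$. Now $\frac{4m}{c^\top x-\alpha}c=A^\top\pi+\rho$ and $A(x-x^*)=0$, so

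$$4m\,\frac{c^\top x-\alpha_*}{c^\top x-\alpha}=\rho^\top(x-x^*)<2m .$$

This is the inequality $\tilde\alpha<\alpha_*$. The second claim follows from $c^\top x-\tilde\alpha=(c^\top x-\alpha)/2$. □

## 3. Generalized minimum cost flow problem

Let $G=(V,E)$ have $n$ nodes, none of them isolated, and $m$ arcs. Arc $i$ has an integral cost $c_i$, an integral capacity $u_i\ge1$ and a gain $\gamma_i=p_i/q_i$, where $p_i$ and $q_i$ are positive integers. We allow loops, and on a loop we also allow $p_i=0$. Node $v$ has an integral demand $b_v$.

The generalized MCNF problem is problem (1) in which arc $i=(v,w)$ has the column $a_i=\gamma_ie_w-e_v$, where $e_v$ denotes a unit vector. A *generalized circulation* is a vector $h$ with $Ah=0$; a negative entry represents flow on the reverse arc. We set

$$\Delta=\prod_{i\in E}(p_i+q_i),\qquad C=\sum_{i\in E}(1+|c_i|)u_i .$$

Both numbers are $2^{O(L)}$, and $|c^\top x|<C$ whenever $0\le x\le u$.

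A *basis* is a set $B$ of $n$ arcs whose columns form a nonsingular matrix $A_B$. For $j\notin B$, a *fundamental circulation* of $j$ is a nonzero generalized circulation supported on $B\cup\{j\}$. It is uniquely determined by its entry $h_j\neq0$. Its support is a minimal dependent set of columns, so in the language of [8] it is a unit gain cycle or a bicycle, although our proofs do not use this description. A feasible flow is *basic* if $x_j\in\{0,u_j\}$ for all $j$ outside some basis.

We first record the usual bounds on determinants.

**Lemma 1:** Let $B$ be a basis. Then $1/\Delta\le|\det A_B|\le\Delta$. Moreover, there is a positive integer $D\le\Delta$ such that $Dx$ is integral whenever $Ax$ and all $x_j$, $j\notin B$, are integral.

*Proof.* Let $Q=\prod_{i\in E}q_i$, so that $1\le Q\le\Delta$. Each $q_ia_i$ is an integral vector of norm at most $p_i+q_i$. By Hadamard's inequality, $D=Q|\det A_B|$ is a positive integer that is at most $\Delta$. This proves the first claim.

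For $i\in B$, Cramer's rule says that $x_i\det A_B$ is the determinant of $A_B$ with $a_i$ replaced by $Ax-\sum_{j\notin B}x_ja_j$. By linearity, this is an integral combination of determinants whose columns are distinct columns of $A$ and possibly the integral vector $Ax$. Each of these is a multiple of $1/Q$, so $Dx_i$ is an integer. □

We define the *volume* of a basis $B$ at an interior flow $x$, and a fixed step size $t$, by

$$\operatorname{vol}(B,x)=|\det A_B|\prod_{i\in B}d_i,\qquad t=\frac1{16(n+1)} .$$

The next theorem is the main step of the proof. It says that if the node potentials of the basis do not satisfy the hypothesis of Theorem 2, then we can improve either the basis or the flow.

**Theorem 3:** Let $x$ be interior, $\alpha<\alpha_*$, and $B$ a basis. Let $\pi$ solve $A_B^\top\pi=g_B$, and put $r=g-A^\top\pi$. Suppose that $d_j|r_j|\ge1$ for some arc $j$, necessarily outside $B$. Let $h$ be the fundamental circulation of $j$ with $h_j=-d_j\operatorname{sign}(r_j)$.

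(i) If $|h_i|>2d_i$ for some $i\in B$, then $B'=(B\setminus\{i\})\cup\{j\}$ is a basis and $\operatorname{vol}(B',x)>2\operatorname{vol}(B,x)$.

(ii) Otherwise $x'=x+th$ is interior, $\phi_\alpha(x')\le\phi_\alpha(x)-t/2$, and $\operatorname{vol}(B,x')\ge\frac78\operatorname{vol}(B,x)$.

*Proof.* (i) Since $a_j=-\sum_{k\in B}(h_k/h_j)a_k$, replacing $a_i$ by $a_j$ multiplies $|\det A_B|$ by $|h_i|/|h_j|$. The volume is therefore multiplied by

$$\frac{|h_i|}{|h_j|}\cdot\frac{d_j}{d_i}=\frac{|h_i|}{d_i}>2 .$$

(ii) Since $Ah=0$ and $r$ vanishes on $B$, we have $g^\top h=r^\top h=r_jh_j\le-1$. The vector $th$ has at most $n+1$ nonzero entries, and $|th_i|\le2td_i\le d_i/2$ for all $i$. By Theorem 1, $x'$ is interior and

$$\phi_\alpha(x')-\phi_\alpha(x)\le-t+2(n+1)(2t)^2=-t/2 .$$

Finally, each $d_i$ falls by at most $2td_i$. So the volume is multiplied by at least $(1-2t)^n\ge1-2nt\ge7/8$. □

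Theorems 2 and 3 lead to the following algorithm.

**Algorithm EA** (*exchange or augment*):

```
Given a basis B, an interior flow x, and an integer
K ≥ max{2, C, Δ} such that d_i ≥ 1/K for all i:

set α := −K;
while cᵀx − α > 1/K² do
    compute d and g, solve (A_B)ᵀπ = g_B, and set r := g − Aᵀπ;
    if d_j |r_j| < 1 for every arc j, then
        (update the lower bound)  α := (cᵀx + α)/2;
    else
        choose an arc j with d_j |r_j| ≥ 1;
        find its fundamental circulation h with h_j = −d_j sign(r_j);
        if |h_i| > 2 d_i for some i in B, then
            (exchange)  replace i by j in B;
        else
            (augment)  x := x + t h;
        end if;
    end if;
end while.
```

**Theorem 4:** Algorithm EA stops after $O(mn\log K)$ iterations with an interior flow $x$ such that $c^\top x-\alpha_*<\Delta^{-2}$.

*Proof.* Initially $\alpha\le-C<\alpha_*$. By Theorems 2 and 3, $x$ remains interior, $B$ remains a basis and $\alpha<\alpha_*$ throughout. Thus on termination $c^\top x-\alpha_*<K^{-2}\le\Delta^{-2}$.

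To count the iterations, consider the potential function

$$\Phi=\frac2t\,\phi_\alpha(x)-\log\operatorname{vol}(B,x).$$

An update of the lower bound reduces $\Phi$ by $(8m/t)\log2$. An exchange reduces it by more than $\log 2$, and an augmentation by at least $1-\log(8/7)$. So every iteration reduces $\Phi$ by more than $1/2$.

Initially $c^\top x-\alpha\le2K\le K^2$ and $x_i,y_i\ge1/K$. With Lemma 1, this gives

$$\phi_\alpha(x)\le10m\log K,\qquad\operatorname{vol}(B,x)\ge K^{-(n+1)} .$$

At the start of any iteration $c^\top x-\alpha>K^{-2}$ and $x_i,y_i\le K$, so

$$\phi_\alpha(x)\ge-10m\log K,\qquad\operatorname{vol}(B,x)\le K^{n+1} .$$

Put $R=(320m+1)(n+1)\log K$. Then $\Phi\le R$ initially, and $\Phi\ge-R$ at the start of every iteration. Hence there are at most $4R+1$ iterations. □

## 4. Computing with a basis

The linear systems in Algorithm EA are solved by tree traversals, exactly as in the generalized network simplex method ([1], Chapter 15). We include the argument.

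**Lemma 2:** For a basis $B$ and any $f\in R^n$, the systems $A_Bz=f$ and $A_B^\top\pi=f$ can be solved in $O(n)$ time.

*Proof.* The matrix $A_B$ has one block for each connected component of the undirected graph $(V,B)$. Since $A_B$ is nonsingular, every block is square and nonsingular. Each component thus consists of a spanning tree, which we root arbitrarily, and one more arc $k$. A tree arc is not a loop, so its column is nonzero at both of its ends.

To solve $A_Bz=f$ on a component, treat $z_k$ as an unknown $\theta$ and work from the leaves to the root. The equation at each nonroot node gives the flow on the arc to its parent as an affine function of $\theta$. The equation at the root remains.

To solve $A_B^\top\pi=f$, let $\theta$ be the potential of the root and work towards the leaves. The equation of each tree arc gives the potential of its lower end as an affine function of $\theta$. The equation of arc $k$ remains.

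In both cases the remaining equation determines $\theta$, because the block is nonsingular. □

An iteration of Algorithm EA solves one system for $\pi$ and at most one, $A_Bh_B=-h_ja_j$, for $h$. The rest is a constant number of passes over the arcs. Each iteration therefore takes $O(m)$ time.

The same tools round the final flow in the standard way.

**Theorem 5:** Given a basis and a feasible flow $x$ with $c^\top x-\alpha_*<\Delta^{-2}$, a basic optimal flow can be found in $O(mn)$ time.

*Proof.* While some $j\notin B$ has $0<x_j<u_j$, take a fundamental circulation $h$ of $j$ with $c^\top h\le0$. Augment along $h$ as far as the bounds allow, possibly by zero. Some arc $i$ with $h_i\ne0$ is then at a bound. If $i\neq j$, replace $i$ by $j$ in $B$; the result is a basis because $h_i\ne0$.

Each step takes $O(n)$ time and reduces by one the number of nonbasic arcs that are strictly between their bounds. After at most $m$ steps we have a basic flow whose cost is at most that of $x$.

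Applied to an optimal flow, the same procedure shows that some basic flow is optimal. By Lemma 1, the cost of a basic flow is a fraction with denominator at most $\Delta$. Two such costs that differ by less than $\Delta^{-2}$ are equal, so the flow we have found is optimal. □

No logarithm is ever evaluated, and all numbers have length polynomial in $m$ and $\log K$. Indeed, every change in $x$ is the product of $\pm t$ or $\pm1$, some $x_i$ or $y_i$, and a fundamental circulation of $i$ with $h_i=1$. (In a rounding step, take the circulation with respect to the new basis.) By Lemma 1, each step multiplies a common denominator of $x$ and $\alpha$ by at most $16(n+1)\Delta$. All other quantities are computed afresh from $x$, $\alpha$ and $B$.

## 5. Generalized circulation problem

In this problem we maximize the net inflow at a sink $s$, subject to the capacities and to flow conservation at all other nodes. The maximum is nonnegative, because the zero flow is feasible, and it is at most $\sum_ip_iu_i$.

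Add a loop at $s$ with gain $0$, cost $-1$ and capacity $1+\sum_ip_iu_i$. Give all other arcs cost $0$ and set $b=0$. Conservation at $s$ now says that the flow on the new loop equals the net inflow at $s$ on the original arcs. We obtain a generalized MCNF problem of length $O(L)$ whose optimal flows, restricted to $E$, solve the generalized circulation problem.

## 6. An initial solution

A generalized MCNF problem may have no interior flow, and $A$ may have no basis. The usual big-$M$ construction supplies both. Let

$$\beta=b-\tfrac12Au,\qquad U=1+\|b\|_1+\sum_{i\in E}(p_i+q_i)u_i,\qquad M=2\cdot3^n\Delta C .$$

Note that $U\ge\|\beta\|_\infty+1$. Form $G^e$ by adding two loops at each node $v$, both of capacity $U$ and cost $M$. One has gain $2$ and column $e_v$, and the other has gain $0$ and column $-e_v$.

Put flow $u_i/2$ on each original arc, and flows $(U+\beta_v)/2$ and $(U-\beta_v)/2$, respectively, on the two loops at $v$. This flow meets all demands and has $d_i\ge1/2$ on every arc. The new loops of gain $2$ form a basis.

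The parameters of $G^e$ are $\Delta^e=3^n\Delta$ and $C^e=C+2n(1+M)U$. We can therefore start Algorithm EA on $G^e$ with $K=\max\{C^e,\Delta^e\}$, and $\log K=O(L)$.

**Theorem 6:** Consider a generalized MCNF problem or a generalized circulation problem with integral capacities, costs and demands and rational gains, as in Sections 3 and 5. Algorithm EA on $G^e$, followed by rounding, finds an optimal flow or determines that no feasible flow exists. It takes $O(mnL)$ iterations and $O(m^2nL)$ arithmetic operations.

*Proof.* By Section 5 it suffices to treat the generalized MCNF problem. The network $G^e$ has $n$ nodes and $m+2n=O(m)$ arcs. By Theorem 4, Lemma 2 and Theorem 5, we obtain a basic optimal flow $x^e$ in $G^e$ within the stated bounds.

Every feasible flow in $G$ is also feasible in $G^e$, with zero flow on the added loops, and has cost less than $C$. So if $x^e$ is zero on the added loops, it is optimal in $G$.

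Otherwise, by Lemma 1, some added loop carries at least $1/\Delta^e$ units of flow. The cost of $x^e$ then exceeds $M/\Delta^e-C=C$. Since $x^e$ is optimal in $G^e$, there is no feasible flow in $G$. □

## 7. Comparison with other algorithms

Goldfarb and Lin ([9]) obtain $O(m^2n^2(\log m+\log^2n)L)$ time, and $O(m^2n^2L\log m)$ time with the TVPI algorithm of Hochbaum and Naor ([11]). Theorem 6 implies both bounds, by means of a different algorithm. Our iteration bound is larger than theirs by a factor of $n$, but an iteration costs only $O(m)$. Wayne's algorithm ([18]) runs in $\tilde O(m^3n^2\log W)$ time, where $W\ge2$ bounds the integers in the input. In these terms $\log K=O(m\log W)$, and our bound is $O(m^3n\log W)$.

Section 2 also gives the result in the form of [9], with $O(mL)$ iterations that each solve one TVPI system. Consider the system

$$|g_i-a_i^\top\pi|\le\frac1{2d_i},\qquad i\in E .$$

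If it has a solution, Theorem 2 applies. If not, a Farkas certificate is a generalized circulation $h$ with $g^\top h<-\frac12\sum_i|h_i|/d_i$. Scale it so that $\sum_i|h_i|/d_i=1/8$. By Theorem 1, augmenting along $h$ reduces $\phi_\alpha$ by more than $1/16-1/32=1/32$. The bounds on $\phi_\alpha$ in the proof of Theorem 4 then allow only $O(mL)$ iterations. What Theorem 3 adds is that such a system never has to be solved: it is enough to try the potentials of one basis.

We do not claim the best running time among all methods. General-purpose interior point methods have better bounds, and Dadush, Koh, Natura, Olver and Végh ([6]) give a strongly polynomial algorithm for the generalized MCNF problem. These methods are not combinatorial in the above sense, and the latter needs a far longer analysis.

The ingredients of our algorithm have earlier sources.

- The function $\phi_\alpha$ and the updating of the lower bound come from [10] and [17]. Moving one nonbasic variable according to its reduced gradient goes back to Zangwill's convex simplex method ([19]).
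- Exchanging columns to increase a determinant by a fixed factor is the idea behind Knuth's semi-optimal bases ([13]) and the barycentric spanners of Awerbuch and Kleinberg ([2]). Schork and Gondzio ([15]) maintain such bases, for the scaled constraint matrix, to precondition the Newton systems of an interior point method.
- Arguments in which a step either makes progress or improves a preconditioner, as measured by a determinant, appear in Dunagan and Harvey ([7]) and, for interior point methods, in Vladu ([16]).
- In ordinary networks, steps along fundamental cycles of low-stretch trees are used for electrical flows in [12] and for minimum cost flows in [3] and [4]. The implementation of Schätzle, Meierhans, Kyng and Probst Gutenberg ([14]) interleaves such steps with heuristic exchanges of tree arcs, and is close in spirit to Algorithm EA.

Our contribution is the exchange-or-augment rule of Theorem 3 and its analysis through the single function $\Phi$, which together take the place of the TVPI algorithm. We know of no earlier proof along these lines.
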